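\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tr}{\operatorname{tr}}

\title{Projection Pursuit in Polynomial Time:\\ Non-Gaussian Component Analysis without a Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projection pursuit asks for the low-dimensional projection of a distribution on $\R^n$ that is farthest from gaussian. Efficient algorithms with global guarantees are known under generative models, such as that of Non-Gaussian Component Analysis (NGCA), where the data split into a hidden component and independent gaussian noise.

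We show that no such model is needed. For every subgaussian distribution, and every distribution with a Poincar\'e inequality, we compute in time polynomial in $n$ a list that represents \emph{all} projections of a fixed dimension to any fixed accuracy. In particular, we find a nearly most non-gaussian projection, and we obtain proper agnostic learning of multi-index models. The proof represents a subgaussian vector by one gaussian vector and one bounded random matrix. This also yields a central limit theorem without independence: outside polynomially many spherical caps, every marginal of a subgaussian vector is close to a gaussian scale mixture. Under the exponential time hypothesis, the algorithmic results do not extend to all subexponential distributions.
\end{abstract}

\section{Introduction}

\subsection{Projection pursuit}

Most low-dimensional projections of a high-dimensional distribution look gaussian \cite{DF}, so the informative ones are those that do not. Projection pursuit \cite{FT,Huber} searches for them by maximizing an \emph{index}, such as kurtosis or a distance to the gaussian law, over all projections. This problem is not convex, and it is usually attacked by local search.

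Guarantees have come from assumptions on how the data were generated. In NGCA \cite{Blanchard}, one assumes that $X=(\tilde X,g)\in E\oplus E^\perp$, where $E$ is an unknown subspace and $g$ is gaussian and independent of $\tilde X$. In Independent Component Analysis, all coordinates of $X$ are independent in an unknown basis. Our goal is to solve the original problem, with no independence, no gaussian part and no hidden subspace. We keep only a concentration hypothesis.

\begin{definition}[Regular random vectors]
Let $K\ge1$. A random vector $X$ in $\R^n$ is \emph{$K$-subgaussian} if $\E\exp(\ip{X,v}^2/K^2)\le2$ for all unit vectors $v$. It is \emph{$K$-Poincar\'e} if $\|\E X\|\le K$ and $\operatorname{Var}f(X)\le K^2\,\E\|\nabla f(X)\|^2$ for all smooth $f$. It is \emph{$K$-regular} if it has at least one of these properties.
\end{definition}

We also allow a label $Y\in[-1,1]$, which may depend on $X$ in any way. The unsupervised problem is the case $Y=1$.

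\subsection{Previous work on NGCA and projection pursuit}

Our starting point is the paper of Tan and Vershynin \cite{TV}, who showed that a spectral method finds a non-gaussian direction in polynomial time when $X$ is subgaussian and follows the NGCA model. Other provable algorithms for this model appear in \cite{VX,GS}, and for independent components in \cite{FJK}. All of these analyses use independence. If the first $r-1$ moments of $\tilde X$ are gaussian, statistical query and sum-of-squares lower bounds indicate that efficient algorithms need about $n^{r/2}$ samples \cite{DKS,DKPP}.

Without a model, even the simplest index leads to the injective norm of a tensor, which is hard to approximate in general \cite{HM,BBHKSZ}. The closest positive results are those of Kothari, Steinhardt and Steurer \cite{KSS} for Poincar\'e distributions, and of Diakonikolas,Hopkins, Pensia and Tiegel \cite{DHPT} for subgaussian ones. The latter certify the bound $\max_v\E\ip{X,v}^r\le(CK\sqrt r)^r$ in polynomial time. This bound is the same for all $K$-subgaussian distributions, so it neither detects nor locates a non-gaussian direction. To our knowledge, no approximation scheme was known for either class, even for $r=3$.

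With labels, polynomial regression learns halfspaces agnostically under many distributions \cite{KKMS}, but it does not return a direction. A proper learner with error $\mathrm{opt}+\epsilon$ is known when $X$ is gaussian \cite{DKKTZ}.

\subsection{Our tools in other contexts}

The idea of using Talagrand's comparison theorem for algorithms comes from \cite{DHPT}. We use its convex order form, due to van Handel \cite{vH} following J.~Liu. The coupling in Lemma~\ref{lem:coupling} follows an idea in the work of Hua, Song and Tudose \cite{HST} on Talagrand's convexity problem. We include proofs of both, and combine them with Eldan's stochastic localization \cite{Eldan,EMZ}.

Our factorization norm is a variant of the completely bounded norm of a multilinear form \cite{CS,GL}. Nets for quadratic maps were used in \cite{BH}, and rare gaussian events were used to find tensor components in \cite{MSS}. The reduction of a tensor with bounded Frobenius norm to a few directions is standard \cite{FKKV,DKKTZ}.

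\section{Main results}

Our approach rests on an identity that confines all the non-gaussianness of a subgaussian vector to a bounded random matrix.

\begin{theorem}[Gaussian representation]\label{thm:rep}
There is an absolute constant $C_0$ with the following property. Let $X$ be centered, $K$-subgaussian and finitely supported, and put $Z=X/(C_0K)$. Then $Z$ can be coupled with a standard gaussian vector $G$ and a random symmetric matrix $0\preceq R\preceq I$ so that, for all $\theta\in\R^n$,
\begin{equation}\label{eq:rep}
e^{\ip{\theta,Z}}=\E\Big[e^{\ip{\theta,G}-\|\theta\|^2/2}\,e^{\theta^TR\theta/2}\;\Big|\;Z\Big].
\end{equation}
\end{theorem}

Finite support costs nothing, since we can pass to limits. As $v$ ranges over the sphere, the random variables $\ip{X,v}$ may need a net of exponential size in $L^2$. The random variables $v^TRv$ have a net of polynomial size. This has the following consequence, in which $W_1$ is the Wasserstein distance.

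\begin{theorem}[Few non-gaussian directions]\label{thm:clt}
For all $K$ and $\epsilon>0$ there is $\delta>0$ such that the following holds. For every centered $K$-subgaussian $X$ in $\R^n$ there is a set $\mathcal U$ of at most $n^{1/\delta}$ unit vectors such that, for every unit vector $v$,
\[
\max_{u\in\mathcal U}|\ip{u,v}|\le\delta\quad\Longrightarrow\quad W_1\big(\ip{X,v},\,\sigma_vg_1\big)\le\epsilon .
\]
Here $g_1\sim N(0,1)$, and $\sigma_v\in[0,C_0K]$ is some random variable independent of $g_1$.
\end{theorem}

For independent coordinates, this is Lindeberg's theorem, with $\mathcal U$ the coordinate basis. Scale mixtures cannot be avoided, since $X$ may itself be one.

The matrix $R$ is not observable. However, \eqref{eq:rep} implies that the moment tensors of $X$ factor in a certain way, and a factorization of the same kind can be found by semidefinite programming. This suggests the algorithm below. Its steps are specified in Sections~\ref{sec:factor}--\ref{sec:guarantee}, and $v$ stands for the unknown direction that we hope to imitate.

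\begin{algorithm}[h]
\caption{{\sc Factored Pursuit}}
\begin{algorithmic}[1]
\REQUIRE Independent samples of $(X,Y)$, a degree $r$, an accuracy $\delta$.
\ENSURE A list of projections.
\STATE Estimate the moments of degree at most $r$, as polynomials in $v$. Factor each as a sum of terms $\ip{v^{\otimes a},LB^{(b)}(v)\cdots B^{(1)}(v)1}$, where each operator $B^{(j)}(v)$ is quadratic in $v$.
\STATE Guess vectors $z_j\approx B^{(j)}(v)z_{j-1}$, starting from $z_0=1$, by projecting gaussian vectors onto convex sets.
\STATE Run PCA on the tensors $Lz_b$ to obtain a subspace $E$ of bounded dimension.
\STATE Guess the component of $v$ in $E$, and complete it by convex programming and rounding.
\STATE Repeat Steps 2--4, keeping one candidate for each approximate value of the moments.
\end{algorithmic}
\end{algorithm}

A \emph{$d$-frame} is an $n\times d$ matrix with orthonormal columns. The following is our main result.

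\begin{theorem}[Guarantee for all projections]\label{thm:main}
For all $d,K$ and $\epsilon\in(0,1)$ there is $A=A(d,K,\epsilon)$ such that the following holds. Let $X$ be $K$-regular in $\R^n$ and let $Y\in[-1,1]$. With at most $n^A$ samples and time, {\sc Factored Pursuit} returns at most $A$ frames. With probability at least $0.99$, for \emph{every} $d$-frame $V$ the list contains a $d$-frame $V'$ with
\[
W_1\big((V^TX,Y),\,(V'^TX,Y)\big)\le\epsilon .
\]
In the subgaussian case, the exponent of $n$ can be taken to be $\exp((2dK/\epsilon)^C)$.
\end{theorem}

One run therefore serves every index that is uniformly continuous in $W_1$. Here are three examples.

\begin{corollary}\label{cor}
Fix $d,K,\epsilon$, and let $X$ be $K$-regular. Each of the following can be done in time polynomial in $n$, with probability at least $0.9$.
\begin{enumerate}
\item[a)] Find a $d$-frame $V$ for which $W_1(V^TX,N(0,I_d))$ is within $\epsilon$ of its maximum.
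\item[b)] Find a $d$-frame $V$ and a $1$-Lipschitz $f\colon\R^d\to[-1,1]$ for which $\E(Y-f(V^TX))^2$ is within $\epsilon$ of its minimum. If $Y\in\{\pm1\}$ and all one-dimensional marginals of $X$ have densities at most $K$, find a halfspace whose classification error is within $\epsilon$ of the best.
\item[c)] For two $K$-subgaussian vectors $X_1,X_2$, compute $\max_VW_1(V^TX_1,V^TX_2)$ to within $\epsilon$.
\end{enumerate}
\end{corollary}

For the classical moment indices the bounds are much better.

\begin{theorem}[Guarantee for moments]\label{thm:moments}
Let $X$ be $K$-regular, $Y\in[-1,1]$, $r\ge1$ and $\epsilon\in(0,1)$. Put $s=(CrK)^r/\epsilon$. With $n^{\lceil r/2\rceil}(s\log n)^{Cr}$ samples and time $e^{s^C}n^{s^2}$, one can find a unit vector $v'$ such that, with probability at least $0.99$,
\[
\E Y\ip{X,v'}^r\ge\max_{\|v\|=1}\E Y\ip{X,v}^r-\epsilon .
\]
\end{theorem}

For even $r$, this sample size matches the barrier $n^{r/2}$ for NGCA up to logarithmic factors. Finally, light tails alone do not explain these results. Call $X$ \emph{$K$-subexponential} if $\E\exp(|\ip{X,v}|/K)\le2$ for all unit vectors $v$.

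\begin{proposition}[Subexponential tails are not enough]\label{prop:hard}
Assume the randomized exponential time hypothesis. For some absolute constants $K$ and $\epsilon>0$, no polynomial time algorithm approximates $\max_{\|v\|=1}\E\ip{X,v}^3$ to within $\epsilon$ for all $K$-subexponential $X$.
\end{proposition}

\subsection{Organization of paper and notation}

Section~\ref{sec:rep} proves the representation, and Section~\ref{sec:factor} turns it into a factorization. Section~\ref{sec:sample} shows how to explore the values of factored polynomials, and proves Theorem~\ref{thm:clt}. Section~\ref{sec:guarantee} proves the guarantees. Supporting proofs are in the appendices.

The letter $C$ denotes absolute constants that may differ between occurrences, and $n\ge3$. We write $\|\cdot\|$ for Hilbert space and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $P_E$ for orthogonal projection onto $E$. The \emph{flattening} of a symmetric tensor $S$ is the map $u\mapsto S(u,\cdot,\dots,\cdot)$ on $\R^n$. As is customary, we count real arithmetic operations and ignore the numerical error of semidefinite programming.

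\section{Proof of the gaussian representation}\label{sec:rep}

We first compare $X$ with a standard gaussian vector $G$ in the convex order.

\begin{lemma}[Convex domination \cite{vH}]\label{lem:convex}
If $X$ is centered and $K$-subgaussian, then $\E f(X)\le\E f(CKG)$ for every maximum $f$ of finitely many affine functions.
\end{lemma}

The proof is in Appendix~\ref{app:convex}. Choose $C_0$ so that $Z=X/(C_0K)$ satisfies $\E f(2Z)\le\E f(G)$ for all such $f$. Let $p_z>0$ be the masses of the finitely many atoms $z$ of $Z$.

\begin{lemma}[Log-concave coupling]\label{lem:coupling}
There is a coupling with $\E[G\mid Z]=Z$ in which each function $\pi_z(x)=\P(Z=z\mid G=x)$ is log-concave.
\end{lemma}

\begin{proof}
Over families $(\ell_z)$ of affine functions, we minimize
\[
\Psi(\ell)=\E\log\sum_ze^{\ell_z(G)}-\sum_zp_z\ell_z(z).
\]
Since $G$ and $Z$ are centered, adding the same affine function to every $\ell_z$ does not change $\Psi$. We may thus assume that $f=\max_z\ell_z$ satisfies $f\ge f(0)=0$. By convexity, $\E f(Z)\le\frac12\E f(2Z)\le\frac12\E f(G)$. Hence
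\[
\Psi(\ell)\ge\tfrac12\E f(G)+\sum_zp_z\big(f(z)-\ell_z(z)\big),
\]
and all terms on the right are nonnegative. Along a minimizing sequence, $\ell_z(z)$ is therefore bounded below and $\E\,\ell_z(G)_+$ is bounded above. Write $\ell_z(x)=\ell_z(z)+\ip{\theta_z,x-z}$. Since $\E\ip{\theta_z,G-z}_+\ge\|\theta_z\|\,\E(g_1-\|z\|)_+$, the slopes $\theta_z$ stay bounded, and then so do the values $\ell_z(z)$. Thus a minimizer exists.

At the minimizer put $\pi_z=e^{\ell_z}/\sum_{z'}e^{\ell_{z'}}$, a log-concave function. The first order conditions read $\E\pi_z(G)=p_z$ and $\E[G\pi_z(G)]=p_zz$, so these functions define the required coupling.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rep}]
Take this coupling and an independent Brownian motion $\beta_t$ in $\R^n$. Let $\mathcal F_t$ be generated by $Z$ and $(uG+\beta_u)_{u\le t}$. Given $\mathcal F_t$, the density of $G$ is proportional to
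\[
\pi_Z(x)\exp\big(\ip{tG+\beta_t,x}-(1+t)\|x\|^2/2\big).
\]
By the Brascamp--Lieb inequality \cite{BL}, its covariance satisfies $\Sigma_t\preceq I/(1+t)$. Its mean $M_t$ satisfies the equation of stochastic localization, $dM_t=\Sigma_t\,d\tilde\beta_t$, where $\tilde\beta$ is an $\mathcal F_t$-Brownian motion \cite{Eldan,EMZ}. Moreover $M_0=Z$ and $M_\infty=G$. The quadratic variation $Q_t=\int_0^t\Sigma_u^2\,du$ obeys
\[
0\preceq Q_\infty\preceq\int_0^\infty(1+u)^{-2}\,du\;I=I .
\]
By Novikov's criterion, $\exp(\ip{\theta,M_t}-\theta^TQ_t\theta/2)$ is a uniformly integrable martingale. Comparing $t=0$ with $t=\infty$ gives \eqref{eq:rep} with $R=I-Q_\infty$.
\end{proof}

Define the Hermite tensors by $e^{\ip{\theta,x}-\|\theta\|^2/2}=\sum_a\ip{\theta^{\otimes a},h_a(x)}/a!$. Comparing Taylor coefficients in \eqref{eq:rep} gives, for every bounded function $y$ of $Z$,
\begin{equation}\label{eq:moments}
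\E\,y\ip{Z,v}^r=\sum_{a+2b=r}\frac{r!}{a!\,b!\,2^b}\,\Big\langle v^{\otimes a},\ \E\big[y\,(v^TRv)^b\,h_a(G)\big]\Big\rangle .
\end{equation}
Since $\E\ip{S,h_a(G)}^2\le a!\|S\|_F^2$ for every tensor $S$, duality gives
\begin{equation}\label{eq:bessel}
\|\E[q\,h_a(G)]\|_F\le\sqrt{a!}\,\|q\|_{L^2}\qquad\text{for every random variable }q.
\end{equation}

\section{Proof of the factorization bound}\label{sec:factor}

We now extract from \eqref{eq:moments} a property that can be checked by an algorithm.

\begin{definition}[Factorization norm]
A \emph{link} between real Hilbert spaces $H$ and $H'$ is a family of operators $B_{ik}=B_{ki}\colon H\to H'$, $i,k\in[n]$, whose block matrix $(B_{ik})\colon H^n\to(H')^n$ has norm at most $1$. We write $B[\rho]=\sum_{i,k}\rho_{ik}B_{ik}$ and $B(v)=B[vv^T]$, so that $\|B(v)\|\le\|v\|^2$.

An \emph{elementary polynomial} of type $(a,b)$ and weight $\lambda$ has the form
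\[
v\mapsto\big\langle v^{\otimes a},\ L\,B^{(b)}(v)\cdots B^{(1)}(v)\,1\big\rangle,
\]
where $B^{(j)}$ is a link from $H_{j-1}$ to $H_j$, $H_0=\R$, and $L\colon H_b\to(\R^n)^{\otimes a}$ has norm at most $\lambda$. For a homogeneous polynomial $F$ of degree $r$, let $\|F\|_*$ be the infimum of the total weight over all ways to write $F$ as a sum of elementary polynomials with $a+2b=r$.
\end{definition}

\begin{lemma}[Basic properties]\label{lem:norm}
The quantity $\|\cdot\|_*$ is a norm, and $|F(v)|\le\|F\|_*$ on the unit ball. Moreover:
\begin{enumerate}
\item[a)] $\|\ip{S,v^{\otimes r}}\|_*\le\|S\|_F$, and $\|v^TMv\|_*\le\|M\|$ for symmetric $M$.
\item[b)] $\|FF'\|_*\le\|F\|_*\|F'\|_*$, and $\|F\circ M\|_*\le\|M\|^r\|F\|_*$ for every linear map $M$ into $\R^n$.
\item[c)] The condition $\|F\|_*\le\lambda$ is expressed by a semidefinite program of size $n^{O(r)}$, whose constraints are linear in $F$ and $\lambda$. A solution gives a decomposition of $F$ into at most $r+1$ elementary polynomials of total weight $\lambda$, on spaces of dimension $n^{O(r)}$.
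\end{enumerate}
\end{lemma}

\begin{proof}
The first sentence is immediate. For a), use the types $(r,0)$ and $(0,1)$. To multiply two elementary polynomials, follow the links $B^{(j)}$ by the links $I_{H_b}\otimes B'^{(j)}$, and end with $L\otimes L'$. To substitute a contraction $M$, replace each block matrix $B$ by $(M^T\otimes I)B(M\otimes I)$ and replace $L$ by $(M^T)^{\otimes a}L$.

For c), fix a type $(a,b)$. Let $J$ range over sequences of $j$ unordered pairs $ik$ from $[n]$, with $i=k$ allowed. Given an elementary polynomial of weight $\lambda$, put $\xi_\emptyset=1$ and $\xi_{(ik,J)}=B^{(j+1)}_{ik}\xi_J$. Let $\Gamma_j$ be $\lambda$ times the Gram matrix of the $\xi_J$ of length $j$. Let $T$ be the matrix with columns $L\xi_J$, where $J$ has length $b$. The polynomial is a linear function of $T$. We have $\Gamma_0=\lambda$, $\Gamma_j\succeq0$, and
\begin{equation}\label{eq:sdp}
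\Big(\sum_i\Gamma_j[(ik,J),(ik',J')]\Big)_{(k,J),(k',J')}\preceq I_n\otimes\Gamma_{j-1},
\qquad
\begin{pmatrix}\lambda I&T\\T^T&\Gamma_b\end{pmatrix}\succeq0 .
\end{equation}

Conversely, take a solution of these constraints. If $\lambda=0$ then $T=0$. Otherwise write $\Gamma_j/\lambda$ as the Gram matrix of vectors $\xi_J$, and let $H_j$ be their span. The first constraint says that
\[
\sum_i\Big\|\sum_{k,J}c_{kJ}\,\xi_{(ik,J)}\Big\|^2\le\sum_k\Big\|\sum_Jc_{kJ}\,\xi_J\Big\|^2\qquad\text{for all }(c_{kJ}).
\]
So the maps $\xi_J\mapsto\xi_{(ik,J)}$ are well defined and form a link. The second constraint says that $T^TT\preceq\lambda\Gamma_b$, so $T$ defines a map $L$ of norm at most $\lambda$.

The solutions form a convex cone, so terms of the same type can be merged. Solutions with bounded $\lambda$ form a compact set, so the infimum is attained. One copy of \eqref{eq:sdp} for each type now gives c).
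\end{proof}

\begin{theorem}[Factorization bound]\label{thm:factor}
If $X$ is $K$-regular and $|Y|\le1$, then $F(v)=\E Y\ip{X,v}^r$ satisfies $\|F\|_*\le(CrK)^r$.
\end{theorem}

\begin{proof}
\emph{The subgaussian case.} Replacing $(X,Y)$ by $(\sigma X,\sigma^rY)$ for an independent random sign $\sigma$, we may assume that $X$ is centered. Conditional expectations of $X$ on suitable finite partitions are $K$-subgaussian and converge to $X$ in every $L^p$. Since $\|\cdot\|_*$ is continuous, we may assume that $X$ has finite support.

Apply \eqref{eq:moments} with $y=\E[Y\mid Z]$. Multiplication by the entries $R_{ik}$ is a link from $\R$ or $L^2$ to $L^2$, because $\|R\|\le1$. By \eqref{eq:bessel}, the map $Lq=\E[y\,q\,h_a(G)]$ has norm at most $\sqrt{a!}$. So every term in \eqref{eq:moments} is elementary, and
\[
\|F\|_*\le(C_0K)^r\sum_{a+2b=r}\binom r{2b}(2b-1)!!\sqrt{a!}\le(2C_0K\sqrt r)^r .
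\]

\emph{The Poincar\'e case.} We iterate the Poincar\'e inequality, as in \cite{KSS}. The function $M(\theta)=\E e^{\ip{\theta,X}}$ is finite near $0$. Define symmetric tensors $p_a(x)$ by
\[
e^{\ip{\theta,x}}/M(\theta)=\sum_a\ip{\theta^{\otimes a},p_a(x)}/a!.
\]
For $a\ge1$ and symmetric $S$ we have $\E p_a(X)=0$ and $\partial_i\ip{S,p_a}=a\ip{S(e_i,\cdot),p_{a-1}}$. Induction gives
\begin{equation}\label{eq:appell}
\|\ip{S,p_a(X)}\|_{L^2}\le a!\,K^a\|S\|_F .
\end{equation}
In particular $\|\E Yp_a(X)\|_F\le a!K^a$.

Expanding $\nabla\log M$ shows that the $j$-th cumulant tensor is $\kappa_j=\E[X\otimes p_{j-1}(X)]$. For $j\ge2$ we may center the factor $X$, so \eqref{eq:appell} shows that the flattening of $\kappa_j$ has norm at most $(j-1)!K^j$. This flattening is the block matrix of the vectors $\kappa_j(e_i,e_k,\cdot)\in(\R^n)^{\otimes(j-2)}$. Thus $\ip{\kappa_j,v^{\otimes j}}$ is elementary of type $(j-2,1)$ and weight $(j-1)!K^j$. The same weight works for $j=1$, with type $(1,0)$.

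The moment $m_j(v)=\E\ip{X,v}^j$ is a sum of products of cumulants over the partitions $\mathcal P$ of $[j]$. By Lemma~\ref{lem:norm}b),
\[
\|m_j\|_*\le K^j\sum_{\mathcal P}\prod_{Q\in\mathcal P}(|Q|-1)!=j!\,K^j .
\]
Finally, $F(v)=\sum_a\binom ra\ip{v^{\otimes a},\E Yp_a(X)}\,m_{r-a}(v)$, so $\|F\|_*\le(r+1)!\,K^r$.
\end{proof}

In particular, every $K$-regular vector is $CK$-subexponential.

\section{Proof of the sampling and structure theorems}\label{sec:sample}

The aim of this section is the following statement, which involves no data.

\begin{theorem}[Sampling the joint range]\label{thm:sample}
Let $F_1,\dots,F_m$ be homogeneous polynomials on $\R^n$ of degree at most $r$, with $\|F_\ell\|_*\le\Lambda$ and $\Lambda\ge1$. Let $\epsilon\in(0,1)$ and $s=Cm^2r^3\Lambda/\epsilon$. There is a randomized procedure, running in time $(sn^r)^C$, that returns $v'$ in the unit ball such that for each fixed $v$ in the unit ball,
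\[
\P\Big(\max_\ell|F_\ell(v')-F_\ell(v)|\le\epsilon\Big)\ge n^{-s^2}e^{-s^C}.
\]
\end{theorem}

Call a linear map $\Phi(\rho)=(\tr A_h\rho)_h$, with finitely many symmetric $n\times n$ matrices $A_h$, \emph{admissible} if $\sum_hA_h^2\preceq I$. In that case $\sum_h(u^TA_hw)^2\le\|u\|^2\|w\|^2$, and therefore
\begin{equation}\label{eq:lip}
\|\Phi(xx^T)-\Phi(x'x'^T)\|\le\|x-x'\|\,\|x+x'\| .
\end{equation}
If $B$ is a link and $\|z\|\le1$, then $\rho\mapsto B[\rho]z$ is admissible. Indeed, take $(A_h)_{ik}=\ip{e_h,B_{ik}z}$ for an orthonormal basis $(e_h)$ of its range. Then
\[
\sum_h\|A_hu\|^2=\sum_i\Big\|\sum_ku_kB_{ik}z\Big\|^2\le\|u\|^2 .
\]

The value of an admissible map can be guessed with inverse polynomial probability.

\begin{lemma}[Guessing]\label{lem:guess}
Let $\Phi$ be admissible, $\delta\in(0,1/2)$, and $\mathcal K=\{\Phi(\rho):\rho\succeq0,\ \tr\rho\le1\}$. In polynomial time one can sample $z\in\mathcal K$ so that, for each fixed $z^*\in\mathcal K$,
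\[
\P(\|z-z^*\|\le\delta)\ge n^{-C/\delta^2}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:lip}, the convex set $\mathcal K$ lies in the unit ball. For a standard gaussian vector $g$, the bound for gaussian matrix series \cite[Theorem 4.1.1]{Tropp} gives
\[
\E\max_{z\in\mathcal K}\ip{g,z}\le\E\Big\|\sum_hg_hA_h\Big\|\le\omega:=\sqrt{2\log(2n)} .
\]
Suppose we have a point $z$ with $\|z-z^*\|\le\Delta$. Let $\sigma=\Delta^2/(8\omega)$, and let $z'$ be the point of $\mathcal K$ nearest to $z+\sigma g$. It is found by semidefinite programming.

Imagine first that the gaussian were centered at $z^*$ instead of $z$. The optimality of $z'$ would give $\|z'-z^*\|^2\le\sigma\ip{g,z'-z^*}$, whose expectation is at most $\sigma\omega$. By Markov's inequality, the event $\|z'-z^*\|\le\Delta/2$ would have probability at least $1/2$.

The likelihood ratio of the two gaussians has second moment at most $e^{\Delta^2/\sigma^2}$. By Cauchy--Schwarz, the actual probability of this event is at least $\frac14e^{-64\omega^2/\Delta^2}$. Start from $z=0$ and $\Delta=1$, and halve $\Delta$ until it is at most $\delta$. The probabilities multiply to at least $n^{-C/\delta^2}$.
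\end{proof}

A correct guess must then be realized by a vector, and not only by a matrix $\rho$.

\begin{lemma}[Rounding]\label{lem:round}
Let $\Phi$ be admissible, let $z$ be a point, let $E_0\subset\R^n$ be a subspace of dimension $k$, and let $\delta\in(0,1/2)$. In time polynomial in the input size and $1/\delta$, one can sample $v'$ in the unit ball with the following property. For each fixed $v$ in the unit ball with $\|\Phi(vv^T)-z\|\le\delta$, with probability at least $\exp(-(k+1)\delta^{-C})$,
\[
\|\Phi(v'v'^T)-z\|\le C\delta\quad\text{and}\quad\|P_{E_0}(v'-v)\|\le C\delta .
\]
\end{lemma}

\begin{proof}
Put $\eta=\delta^4$ and start with $E=E_0$. In each round, draw $u$ uniformly from the unit ball of $E$. Call the draw \emph{good} if $\|u-P_Ev\|\le\delta$, which has probability at least $(\delta/2)^{\dim E}$. Then minimize $\|\rho\|_F$ over vectors $w\in E^\perp$ and symmetric matrices $\rho$ with range in $E^\perp$, subject to
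\[
\rho\succeq ww^T,\qquad\|u\|^2+\tr\rho\le1+2\delta,\qquad\|\Phi(uu^T+uw^T+wu^T+\rho)-z\|\le4\delta .
\]
This program is convex. After a good draw, the pair $w^*=P_{E^\perp}v$, $\rho^*=w^*w^{*T}$ is feasible by \eqref{eq:lip}. Let $(w,\rho)$ be a minimizer.

\emph{Case 1: $\|\rho\|_F^2>\eta$.} Let $E'\subset E^\perp$ be spanned by the eigenvectors of $\rho$ with eigenvalues at least $\eta/2$. Replace $E$ by $E\oplus E'$ and start a new round. Since $\tr\rho\le2$, we have $\dim E'\le4/\eta$. After a good draw, optimality gives $\ip{\rho,\rho^*-\rho}\ge0$, so
\[
\eta\le v^T\rho v\le\eta/2+2\|P_{E'}v\|^2 .
\]
Thus $\|P_Ev\|^2$ grows by at least $\eta/4$. If all draws are good, this case occurs at most $4/\eta$ times.

\emph{Case 2: $\|\rho\|_F^2\le\eta$.} Put $\mu=u+w$ and $\Sigma=\rho-ww^T$, so that $\|\Sigma\|\le\delta^2$. Draw $x\sim N(\mu,\Sigma)$ and return $v'=x/\max(1,\|x\|)$. For symmetric $A$,
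\[
\operatorname{Var}(x^TAx)=4\mu^TA\Sigma A\mu+2\tr(A\Sigma A\Sigma)\le4\delta^2\tr\big(A^2(\mu\mu^T+\Sigma)\big).
\]
Hence $\Phi(xx^T)$ and $\|x\|^2$ each have total variance at most $8\delta^2$. With probability at least $1/2$, both are within $6\delta$ of their means. Then $\|\Phi(xx^T)-z\|\le10\delta$ and $\|x\|^2\le1+8\delta$, so $\|v'-x\|\le4\delta$. Since $P_Ex=u$, both conclusions follow after a good draw.

We return $0$ if a program is infeasible or if more than $4/\eta+1$ rounds are needed. Throughout, $\dim E\le k+16/\eta^2$. The probability of success is at least $\frac12(\delta/2)^{(k+16/\eta^2)(4/\eta+1)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sample}]
By Lemma~\ref{lem:norm}c), each $F_\ell$ is a combination of elementary polynomials of weight $1$, with nonnegative coefficients that sum to at most $\Lambda$. In all there are at most $2mr$ such polynomials and $q\le mr^2$ links. Let $\delta=\epsilon/(C\Lambda mr^2)$.

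For each elementary polynomial $f$, put $z_0=1$. Sample $z_1,\dots,z_b$ in turn, applying Lemma~\ref{lem:guess} to $\Phi_j(\rho)=B^{(j)}[\rho]z_{j-1}$. These maps are admissible because $\|z_{j-1}\|\le1$. With probability at least $n^{-Cq/\delta^2}$, every link satisfies
\begin{equation}\label{eq:cell}
\|B^{(j)}(v)z_{j-1}-z_j\|\le\delta .
\end{equation}

Let $S$ be the symmetrization of $Lz_b$, so $\|S\|_F\le1$. If $a\ge1$, its flattening has at most $\delta^{-2}$ singular values that are at least $\delta$. Let $E_0\subset\R^n$ be spanned by the corresponding singular vectors, for all $f$ together.

Suppose a point $x$ of the unit ball satisfies \eqref{eq:cell} with $\delta'$ in place of $\delta$. Since $\|B^{(j)}(x)\|\le1$, induction gives $\|B^{(b)}(x)\cdots B^{(1)}(x)1-z_b\|\le b\delta'$. Replacing $x$ by $P_{E_0}x$ in one slot of $S$ at a time costs at most $\delta$ per slot. Hence
\begin{equation}\label{eq:junta}
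\big|f(x)-\ip{S,(P_{E_0}x)^{\otimes a}}\big|\le b\delta'+a\delta .
\end{equation}

Let $\Phi$ and $z$ be the direct sums of all the $\Phi_j$ and $z_j$, divided by $\sqrt q$; take both to be zero if $q=0$. Then $\Phi$ is admissible, and \eqref{eq:cell} gives $\|\Phi(vv^T)-z\|\le\delta$. Apply Lemma~\ref{lem:round}. With probability at least $e^{-s^C}$, its output $v'$ satisfies \eqref{eq:cell} with $\delta'=C\sqrt q\,\delta$, and $\|P_{E_0}(v'-v)\|\le C\delta$. Using \eqref{eq:junta} at $v$ and at $v'$, we get $|f(v')-f(v)|\le Cmr^2\delta$ for every $f$. The choice of $\delta$ completes the proof.
\end{proof}

To pass from moments to distributions we use a standard fact, proved in Appendix~\ref{app:moments}.

\begin{lemma}[Moments control $W_1$]\label{lem:wass}
For all $D$, $K\ge1$ and $\epsilon\in(0,1)$ there are $r$ and $\delta>0$ such that the following holds. If $Z,Z'$ in $\R^D$ are $K$-subexponential and their mixed moments of degree at most $r$ differ by at most $\delta$, then $W_1(Z,Z')\le\epsilon$. If they are $K$-subgaussian, one can take $r$ and $\log(1/\delta)$ at most $(2DK/\epsilon)^C$.
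\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Replace $X$ by a finitely supported conditional expectation $X'$ with $\E\|X-X'\|\le\epsilon/2$, and apply Theorem~\ref{thm:rep}. Let $r$ be the degree given by Lemma~\ref{lem:wass} for $(1,CK,\epsilon/2)$, and let $\eta>0$ be small.

The map $\rho\mapsto\tr(R\rho)\in L^2$ is admissible. Let $\mathcal N$ be a maximal $\eta$-separated subset of $\{v^TRv:\|v\|=1\}$. Apply Lemma~\ref{lem:guess} with accuracy $\eta/3$. Its success events for different points of $\mathcal N$ are disjoint, so $|\mathcal N|\le n^{C/\eta^2}$.

For $q\in\mathcal N$, $1\le a\le r$ and $0\le b\le r$, the tensor $S=\E[q^bh_a(G)]$ satisfies $\|S\|_F\le\sqrt{a!}$. Put into $\mathcal U$ the at most $a!/\eta^2$ singular vectors in $\R^n$ of its flattening whose singular values are at least $\eta$.

Let $v$ be a unit vector with $|\ip{u,v}|\le\eta$ for all $u\in\mathcal U$. Then each of these tensors satisfies
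\[
|\ip{S,v^{\otimes a}}|\le\|S(v,\cdot)\|_F\le(\sqrt{a!}+1)\,\eta .
\]
Choose $q\in\mathcal N$ within $\eta$ of $v^TRv$. Both take values in $[0,1]$, so $\|q^b-(v^TRv)^b\|_{L^2}\le b\eta$. By \eqref{eq:bessel}, every term of \eqref{eq:moments} with $y=1$, $a\ge1$ and degree at most $r$ is $O_r(\eta)$. The terms with $a=0$ are exactly the moments of $\sqrt{v^TRv}\,g_1$. For small enough $\eta$, Lemma~\ref{lem:wass} gives the claim with $\sigma_v=C_0K\sqrt{v^TRv}$. Finally, take $\delta\le\eta$ so small that $|\mathcal U|\le n^{1/\delta}$ for all $n$.
\end{proof}

\section{Proof of guarantees for Factored Pursuit}\label{sec:guarantee}

It remains to pass from the population to a sample. The next lemma is proved in Appendix~\ref{app:moments}.

\begin{lemma}[Estimation]\label{lem:est}
In the setting of Theorem~\ref{thm:factor}, let $\Lambda=(CrK)^r$ and $\delta\in(0,1/2)$. From $N=n^{\lceil r/2\rceil}(\Lambda\delta^{-1}\log n)^{Cr}$ samples, in time polynomial in $N$, one can compute a homogeneous polynomial $\hat F$ of degree $r$. With probability at least $1-\delta$, it satisfies $\|\hat F\|_*\le\Lambda$, and $|\hat F-F|\le\delta$ on the unit ball.
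\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:moments}]
Compute $\hat F$ with $\delta=\epsilon/(Cr)$. Apply Theorem~\ref{thm:sample}, with accuracy $\delta$, to the two polynomials $\hat F$ and $\Lambda\|v\|^2$. Repeat until, with probability at least $0.995$, some trial succeeds for a fixed maximizer $v$ of $F$ on the sphere.

Among the outputs $x$ with $\Lambda(1-\|x\|^2)\le\delta$, choose one with the largest value of $\hat F$, and normalize it. Normalizing changes $F$ by at most $r\delta$, so the total loss is at most $(r+3)\delta\le\epsilon$. The stated costs follow after enlarging the constant in the definition of $s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $r$ and $\delta\le\epsilon/(CdK)$ so that Lemma~\ref{lem:wass} applies with parameters $(d+1,CdK,\epsilon/2)$ and moment error $5\delta$. Identify an $n\times d$ matrix $V$ with the vector $\operatorname{vec}(V)/\sqrt d\in\R^{nd}$, so that frames are unit vectors.

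The mixed moments of $(V^TX,Y)$ are polynomials in $V$. By polarization,
\[
\E\,Y^j\prod_{l=1}^k\ip{X,Ve_{i_l}}=\frac1{2^kk!}\sum_{\sigma\in\{\pm1\}^k}\sigma_1\cdots\sigma_k\;\E\,Y^j\Big\langle X,\,V\sum_l\sigma_le_{i_l}\Big\rangle^k .
\]
Each substitution on the right has norm at most $k\sqrt d$. Apply Lemma~\ref{lem:est} for all $j,k\le r$ with sufficiently small accuracy, and then Lemma~\ref{lem:norm}b). With probability at least $0.995$, we obtain polynomials that approximate all mixed moments of degree at most $r$ to within $\delta$ on the unit ball. Their norms are at most $\Lambda=(CrdK)^{Cr}$.

Add the entries of $V^TV$ to this family, using Lemma~\ref{lem:norm}a). Call the resulting vector of $m\le(r+1)^{d+1}+d^2$ values the \emph{profile} of $V$. Divide $[-\Lambda,\Lambda]^m$ into cubes of side $\delta$. The number of cubes does not depend on $n$.

For the analysis, fix one frame in each cube that contains the profile of a frame. Run the procedure of Theorem~\ref{thm:sample} with accuracy $\delta$. After polynomially many repetitions, with probability at least $0.995$, each fixed frame has its profile matched by some output. Discard the outputs for which $V^TV$ is not entrywise within $\delta$ of $I$, and keep one of the others from each occupied cube.

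Every frame $V$ now has a retained matrix $U$ whose profile is entrywise within $3\delta$ of its own. Their true moments differ by at most $5\delta$, so $W_1((V^TX,Y),(U^TX,Y))\le\epsilon/2$. Return the frames $V'=U(U^TU)^{-1/2}$. We have
\[
\|V'-U\|_F\le\|U^TU-I\|_F\le d\delta,
\]
so $\E\|(V'-U)^TX\|\le CKd\delta\le\epsilon/2$.

In the subgaussian case, $m$, $r$, $\Lambda$ and $1/\delta$ are all at most $\exp((2dK/\epsilon)^C)$. Hence so is the exponent given by Theorem~\ref{thm:sample}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Suppose that $(Z,Y)$ and $(Z',Y')$ are coupled at expected distance $\eta\le1$. The index in a) changes by at most $\eta$. The squared loss of a fixed $f$ changes by at most $8\eta$. The error of a fixed threshold changes by at most
\[
\P(Y\ne Y')+\P(|Z-Z'|>\sqrt\eta)+2K\sqrt\eta=O(K\sqrt\eta).
\]
For c), let $X$ be the even mixture of $X_1$ and $X_2$, which is $K$-subgaussian, and let $Y=\pm1$ record the component. The distance is the supremum of $2\,\E Yf(Z)$ over $1$-Lipschitz $f$ with $f(0)=0$. By Cauchy--Schwarz it changes by $O(dK\sqrt\eta)$.

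So for small $\eta$, the list in Theorem~\ref{thm:main} contains a nearly optimal frame. The list has bounded length. For each listed frame, the remaining problem lives in dimension $d+1$, and is solved by exhaustive search on a bounded number of fresh samples.
\end{proof}

\begin{remark}[Log-concave distributions]
An isotropic log-concave vector is $C$-subexponential, and it is $C\sqrt{\log n}$-Poincar\'e by a theorem of Klartag \cite{Klartag}. In the proof of Theorem~\ref{thm:main}, the choice of $r$ and $\delta$ needs only the first fact, and the second gives $\Lambda\le(\log n)^{A(d,\epsilon)}$. The algorithm therefore runs in quasi-polynomial time for all such vectors. It runs in polynomial time under any dimension-free bound on their Poincar\'e constants.
\end{remark}

\section{Discussion}

Formula \eqref{eq:junta} explains how the result relates to NGCA. In the NGCA model, the law of $\ip{X,v}$ depends only on the projection of $v$ onto one subspace. For a general regular vector, the sphere is covered by polynomially many cells of the form \eqref{eq:cell}. On each cell, the law depends approximately on the projection onto a subspace of bounded dimension. In this sense, an approximate NGCA structure is always present locally.

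The hypothesis that the algorithm really uses can be checked. Theorem~\ref{thm:sample} applies to any polynomial of small norm $\|\cdot\|_*$, and this norm can be computed for the empirical moments of a given data set.

The exponents are large, and we do not propose the method for practical use. Nor does it improve the running time for data that follow the NGCA model. In the statistical query model the exponent must grow as $\epsilon\to0$, already for NGCA \cite{DKS}.

\subsection{Conjectures and questions}

We conjecture that, for subgaussian vectors, the exponent in Theorem~\ref{thm:main} can be made polynomial in $d$, $K$ and $1/\epsilon$. Our proof loses an exponential when it passes through moments. We do not know what happens for tails $e^{-t^\alpha}$ with $1<\alpha<2$, which lie between Theorem~\ref{thm:moments} and Proposition~\ref{prop:hard}. It would also be interesting to know whether sum-of-squares relaxations of constant degree attain the accuracy of Theorem~\ref{thm:moments}.

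\appendix

\section{Details for Section \ref{sec:rep}}\label{app:convex}

Talagrand's comparison theorem \cite{Talagrand} states that a centered $K$-subgaussian vector $W$, in any dimension, satisfies $\E\max_{t\in T}\ip{W,t}\le CK\,\E\max_{t\in T}\ip{G,t}$ for every finite set $T$.

\begin{proof}[Proof of Lemma \ref{lem:convex}]
Let $f(x)=\max_j(\ip{t_j,x}+c_j)$, let $j(x)$ be a maximizing index, and put $\bar c=\E c_{j(X)}$. Fix $\eta>0$, and let
\[
T_N=\Big\{(t_{j_1},\dots,t_{j_N}):\ \sum_ic_{j_i}\ge N(\bar c-\eta)\Big\}.
\]
The vector $W=(X_1,\dots,X_N)$ of independent copies of $X$ is $CK$-subgaussian. By the law of large numbers, $(t_{j(X_i)})_i\in T_N$ with probability tending to $1$. Also $N^{-1}\max_{t\in T_N}|\ip{W,t}|$ is bounded in $L^2$. Hence
\[
\liminf_N\frac1N\,\E\max_{t\in T_N}\ip{W,t}\ge\E\ip{t_{j(X)},X}=\E f(X)-\bar c .
\]
On the other hand, every $t\in T_N$ satisfies $\sum_i\ip{CKG_i,t_{j_i}}\le\sum_if(CKG_i)-N(\bar c-\eta)$. Talagrand's theorem gives $\E f(X)\le\E f(CKG)+\eta$. Let $\eta\to0$.
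\end{proof}

\section{Concentration and moment bounds}\label{app:moments}

\begin{proof}[Proof of Lemma \ref{lem:wass}]
The $K$-subexponential laws on $\R^D$ form a compact set in $W_1$. Each moment is continuous on this set, and each law in it is determined by its moments. If the first claim failed, we could take counterexamples with $r\to\infty$ and $\delta\to0$. A limit point would consist of two different laws with the same moments, which is impossible.

For the second claim put $P=2DK/\epsilon$. Add an independent $N(0,\epsilon^2I/(16D))$ vector to each of $Z$ and $Z'$. This moves each law by at most $\epsilon/4$. Call the resulting densities $p$ and $p'$. By Taylor's theorem, the characteristic functions of $Z$ and $Z'$ differ at $\xi$ by at most
\[
\delta e^{\sqrt D\|\xi\|}+\big(CK\|\xi\|/\sqrt r\big)^r .
\]
Use this bound for $\|\xi\|\le P^{C_1}$, with $C_1$ large, and the trivial bound $2$ elsewhere. Fourier inversion gives $\sup|p-p'|\le e^{-P^{C_1}}$ once $r$ and $\log(1/\delta)$ exceed $P^{C_2}$, for a large enough $C_2$. For every $t>0$,
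\[
W_1(p,p')\le\int\|x\|\,|p-p'|\le t(2t)^D\sup|p-p'|+CDK^2/t .
\]
Taking $t=4CDK^2/\epsilon$ makes this at most $\epsilon/2$.
\end{proof}

We use Rudelson's inequality in the following form \cite[Theorem 5.48]{V}. If $W_1,\dots,W_N$ are independent copies of a random vector $W$ with $\E WW^T\preceq I$, then
\[
\E\Big\|\frac1N\sum_iW_iW_i^T-\E WW^T\Big\|\le C(\gamma+\gamma^2),\qquad\gamma^2=\frac{\log N}N\,\E\max_i\|W_i\|^2 .
\]

\begin{proof}[Proof of Lemma \ref{lem:est}]
Let $a=\lceil r/2\rceil$ and $\psi=(X^{\otimes a},X^{\otimes(r-a)})$. Put $M=I+\E\psi\psi^T$ and $M_Y=\E Y\psi\psi^T$, and let $\hat M,\hat M_Y$ be their empirical versions. Since $X$ is $CK$-subexponential,
\[
\E\max_{i\le N}\|\psi_i\|^2\le n^a\big(CK(a+\log N)\big)^{2a}.
\]
Let $\eta=\delta/(C\Lambda)$. Apply Rudelson's inequality to $M^{-1/2}\psi$ and to $\sqrt{Y_\pm}\,M^{-1/2}\psi$, and then apply Markov's inequality. With probability at least $1-\delta$,
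\[
\pm(\hat M-M)\preceq\eta M\quad\text{and}\quad\pm(\hat M_Y-M_Y)\preceq\eta M .
\]

For a symmetric matrix $M'$, let $F_{M'}(v)=x^TM'x'$, where $x=(v^{\otimes a},0)$ and $x'=(0,v^{\otimes(r-a)})$. Thus $F=F_{M_Y}$. Using Lemma~\ref{lem:norm}c), minimize $\|F_{M'}\|_*$ subject to $\pm(M'-\hat M_Y)\preceq2\eta\hat M$, and return $\hat F=F_{M'}$. The matrix $M_Y$ is feasible, so $\|\hat F\|_*\le\Lambda$ by Theorem~\ref{thm:factor}. Also $\pm(M'-M_Y)\preceq4\eta M$. On the unit ball, therefore,
\[
|\hat F(v)-F(v)|\le4\eta\,(x^TMx)^{1/2}(x'^TMx')^{1/2}\le C\eta\Lambda\le\delta.\qedhere
\]
\end{proof}

\section{Hardness for subexponential distributions}

\begin{proof}[Proof of Proposition \ref{prop:hard}]
For a matrix $0\preceq M\preceq I$ on $\mathbb C^m\otimes\mathbb C^m$, let $h(M)$ be the maximum of $\|M^{1/2}(a\otimes b)\|^2$ over unit vectors $a,b$. Harrow and Montanaro \cite{HM} showed that approximating $h(M)$ to within a certain absolute constant in polynomial time would solve $3$-SAT instances of size $N$ in time $\exp(\sqrt N\operatorname{polylog}N)$.

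Consider $\tau(a,b,c)=\operatorname{Re}\ip{c,M^{1/2}(a\otimes b)}$ as a real trilinear form. Its maximum over unit vectors is $\sqrt{h(M)}$, and $\|\tau(\cdot,\cdot,c)\|_F\le\sqrt2\|c\|$. Let $g,g'$ be independent standard gaussian vectors in $\R^{2m}$, and put
\[
X=\big(g,\ g',\ \tau(g,g',\cdot)\big).
\]
This vector can be sampled efficiently. Its marginals are quadratic gaussian polynomials of bounded $L^2$ norm, so it is $C$-subexponential. By the symmetries $g\mapsto-g$ and $g'\mapsto-g'$, we have $\E\ip{X,(a,b,c)}^3=6\tau(a,b,c)$. Hence
\[
\max_{\|v\|=1}\E\ip{X,v}^3=6\cdot3^{-3/2}\sqrt{h(M)},
\]
and a good enough additive approximation of the left side approximates $h(M)$.
\end{proof}

\end{document}
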